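# Exponentially many Newton steps in the proximal point algorithm for second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu and Chen solve monotone second-order cone complementarity problems by a proximal point algorithm whose subproblems are handled by the damped Fischer–Burmeister Newton method. We ask how many Newton steps this algorithm needs on a solvable affine monotone problem when their regularity assumptions are dropped. A residual $\varepsilon$ is always reached in $O(\varepsilon^{-2}\ln(1/\varepsilon))$ steps. Under a local error bound, and hence on every solvable monotone linear complementarity problem, $\exp(O(\sqrt{\ln(1/\varepsilon)}))$ steps suffice. On curved cones the latter estimate can fail, because turning a Jordan frame at a small residual is expensive. For every $q$ we give a strictly feasible convex quadratic problem on $q$ three-dimensional cones, with a unique solution, on which the cost of the $k$th subproblem grows exponentially in $k$. This holds for all parameters of the algorithm and an open set of starting points. The total cost is at least of order $\varepsilon^{-1+2/m}$, where $m=2^{q+1}-1$. For $q=1$ the resulting order $\varepsilon^{-1/3}$ is exact.

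**Keywords** Complementarity problem · Second-order cone · Proximal point algorithm · Fischer–Burmeister function · Lower complexity bound

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subset\Re^n$, where $\mathcal K^l=\{(x_0,\bar x)\in\Re\times\Re^{l-1}:\|\bar x\|\le x_0\}$. The second-order cone complementarity problem (SOCCP) asks for a point $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$
In this paper $F(x)=Mx+b$, where $\langle x,Mx\rangle\ge0$ for all $x$. If $\mathcal K=\Re^n_+$, then (1.1) is a monotone linear complementarity problem (LCP).

Newton-type methods for complementarity problems are often based on the Fischer–Burmeister (FB) function [5, 10, 14]. Their fast local convergence requires regularity assumptions, which recent work has weakened considerably [8, 11]. Yamashita and Fukushima [20] dispensed with local uniqueness by placing the FB Newton method inside the proximal point algorithm (PPA) [16]. Degenerate limits in the orthant were then treated by a modified method [4].

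Wu and Chen [19] carried the scheme of [20] over to the SOCCP, with regularization parameters $c_k=\alpha^kc_0$. They showed that one Newton step eventually passes a slightly relaxed form of their acceptance test. Their hypotheses include a local error bound and nondegeneracy of the limit.

The outer iteration does not need these hypotheses: its residual is always $O(\alpha^k)$. It is therefore natural to ask whether the subproblems, which are strongly monotone and warm-started, also stay cheap. We show that they need not, already for
$$\mathcal K=\mathcal K^3,\qquad F(x)=(x_0-\tfrac12,\ x_1-\tfrac12,\ 0).\tag{1.2}$$
From an open set of starting points, the $k$th subproblem of (1.2) takes exactly of order $\alpha^{-k/2}$ Newton steps (Theorem 5.2). With more cones, the exponent $1/2$ in the lower bound comes arbitrarily close to $1$ (Theorem 5.1). The total cost is then at least a power of $1/\varepsilon$, which cannot happen on a solvable monotone LCP (Theorem 3.1). Our examples have no local error bound and a degenerate solution, so they do not contradict [19].

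The main tool is Theorem 4.1, which holds for every affine mapping. The first component of the FB function is convex. Its linearization errors therefore have one sign, and the Armijo rule bounds their sum. Every turn of a Jordan frame uses up part of this sum.

That curvature can defeat a merit function is an old observation [6, 13]. On the other hand, unit Newton steps are eventually accepted near certain singular solutions [9]. A lower bound that grows with the dimension is known for a globalized Newton-min method on LCPs [7]. Rates for proximal Newton-like methods under Hölder error bounds are given in [12], in terms of outer iterations. A polynomial bound for a different, path-following smoothing Newton method is proved in [3]. We know of no earlier lower bound for the inner iterations of [19]. Our examples use the repeated squaring familiar from Sturm's examples [17]. The description of the FB function through a rectangular matrix is taken from Sun and Sun [18].

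We write $\Pi$ for the projection onto the cone at hand, $\mathcal J$ for the Jacobian and $\partial_B$ for the B-subdifferential. For matrices, $\|\cdot\|$ is the spectral norm. The letter $C$ denotes positive constants that may change between occurrences but never depend on iteration indices or on $\varepsilon$. We write $a\asymp a'$ if $a/C\le a'\le Ca$.

Section 2 collects background material and states the algorithm. Upper bounds are proved in Sect. 3 and the general lower bound in Sect. 4. Section 5 constructs the expensive problems, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Jordan algebra and its matrix representation

The Jordan product on $\Re^l$ is $x\circ y=L_xy=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x)$. The spectral values of $x$ are $x_0\pm\|\bar x\|$.

Fix real symmetric traceless matrices $\Gamma_1,\dots,\Gamma_{l-1}$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. For $l=3$ take
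$$\Gamma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\Gamma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Kronecker products of these two matrices and $I$ give such families for every $l$. We represent $x$ by $X=x_0I+\sum_i\bar x_i\Gamma_i$, and other vectors likewise by capital letters. Then $x\circ y$ is represented by $(XY+YX)/2$, and the eigenvalues of $X$ are the spectral values of $x$.

Throughout, $\operatorname{tr}$ is the trace divided by the order of the matrix, and $|A|=(\operatorname{tr}AA^T)^{1/2}$. Thus
$$x_0=\operatorname{tr}X,\qquad\langle x,y\rangle=\operatorname{tr}XY,\qquad\|X\|\le\sqrt2\,\|x\|,\qquad|A|\le\|A\|.$$

### 2.2 The Fischer–Burmeister function

For $x,y\in\Re^l$ put
$$z=(x^2+y^2)^{1/2},\qquad\phi(x,y)=z-x-y.$$
Since $Z^2=X^2+Y^2$, there is a polar decomposition
$$[X\ \ Y]=ZW,\qquad W=[W_1\ \ W_2],\qquad WW^T=I.\tag{2.1}$$
We also use the complementary pair $\hat x=\Pi(x-y)$, $\hat y=\Pi(y-x)$ and the natural residual $r=x-\hat x=y-\hat y$.

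The next lemma is known (see [10] and [1]). We include a short proof.

**Lemma 2.1**

(a) *If $Z\succ O$, then $z$ is analytic near $(x,y)$, with differential $A^T\Delta x+B^T\Delta y$. Here $A=L_xL_z^{-1}$ and $B=L_yL_z^{-1}$ satisfy $A^TA+B^TB\preceq I$.*

(b) *The mapping $(x,y)\mapsto z$ is nonexpansive.*

(c) *We have $\|z-\hat x-\hat y\|\le\sqrt2\|r\|$ and $(2-\sqrt2)\|r\|\le\|\phi(x,y)\|\le(2+\sqrt2)\|r\|$.*

*Proof* (a) The formula follows by differentiating $z^2=x^2+y^2$. It remains to prove $\|x\circ g\|^2+\|y\circ g\|^2\le\|z\circ g\|^2$ for all $g$. As $2\|x\circ g\|^2=\operatorname{tr}X^2G^2+\operatorname{tr}XGXG$, this amounts to
$$\operatorname{tr}(XGX+YGY)G\le\operatorname{tr}ZGZG.$$
The mapping $G\mapsto Z^{-1}(XGX+YGY)Z^{-1}=W\operatorname{diag}(G,G)W^T$ on symmetric matrices is self-adjoint for the inner product $\operatorname{tr}ZGZG'$. It does not increase the spectral norm, so its eigenvalues are at most $1$. This gives the inequality.

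(b) The pairs with singular $Z$ form the zero set of a nonzero polynomial. A segment with an endpoint outside this set meets it finitely often. Integrate (a) along such segments and use continuity.

(c) At $(\hat x,\hat y)$ the value of $z$ is $\hat x+\hat y$. Now use (b) and $\phi=(z-\hat x-\hat y)-2r$. □

**Lemma 2.2** [2] *The function $\frac12\|\phi\|^2$ is differentiable everywhere, with a globally Lipschitz gradient.*

### 2.3 The algorithm

Let $F^k(x)=F(x)+c_k(x-x^k)$, and let $P_k$ be the unique solution of (1.1) with $F^k$ in place of $F$. For every solution $x^*$ of (1.1), one has [16]
$$\|P_k-x^*\|^2+\|P_k-x^k\|^2\le\|x^k-x^*\|^2.\tag{2.2}$$
Let $\Phi(x)$ and $\Phi^k(x)$ have the blocks $\phi(x_i,F_i(x))$ and $\phi(x_i,F^k_i(x))$, respectively. Put
$$\rho_k=\|\Phi(x^k)\|=\|\Phi^k(x^k)\|,\qquad\Delta_k=\|x^{k+1}-x^k\|.$$
The following combines Algorithms 3.1 and 4.1 of [19], with the warm start used there.

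**Algorithm 2.1**

**Step 0.** Choose $\alpha,c_0\in(0,1)$, $\beta\in(0,\frac12)$ and $x^0\in\Re^n$. Set $k=0$.

**Step 1.** Stop if $\rho_k=0$. Otherwise set $v^0=x^k$ and $j=0$.

**Step 2.** Choose $V^j\in\partial_B\Phi^k(v^j)$ and solve $V^jd=-\Phi^k(v^j)$. Set $v^{j+1}=v^j+td$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with
$$\|\Phi^k(v^j+td)\|^2\le(1-2\beta t)\|\Phi^k(v^j)\|^2.\tag{2.3}$$

**Step 3.** Increase $j$ by one. Return to Step 2 unless $v=v^j$ passes the test
$$\tfrac12\|\Phi^k(v)\|^2+\tfrac12\sum_i\|\Pi(v_i\circ F_i^k(v))\|^2\le\frac{c_k^6\min\{1,\|v-x^k\|^4\}}{18\max\{\sqrt2,\|F^k(P_k)\|,\|P_k\|\}^2}.\tag{2.4}$$

**Step 4.** Set $x^{k+1}=v^j$, $N_k=j$ and $c_{k+1}=\alpha c_k$. Increase $k$ by one and go to Step 1.

The *total cost* is $\mathcal N(\varepsilon)=\sum_{k<K}N_k$, where $K$ is the first index with $\rho_K\le\varepsilon$. Note that (2.3) implies
$$\|\Phi^k(v^{j+1})\|\le(1-\beta t)\|\Phi^k(v^j)\|,\tag{2.5}$$
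and that (2.4) and (2.5) imply
$$\|\Phi^k(x^{k+1})\|\le\min\{\rho_k,\ c_k^3,\ c_k^3\Delta_k^2\}.\tag{2.6}$$

## 3 Upper bounds

We first bound the inverses of the Newton matrices. For affine $F$ this needs neither Assumption 4.2 nor Assumption 4.4 of [19].

**Lemma 3.1** *Let $\kappa=(2-\sqrt2)/(\|M\|+3)$. Then*
$$\|\Phi^k(v)-\Phi^k(v')\|\ge\kappa c_k\|v-v'\|\qquad\text{for all }v,v'.$$
*In particular, $\|v-P_k\|\le\|\Phi^k(v)\|/(\kappa c_k)$, and $\|V^{-1}\|\le1/(\kappa c_k)$ for every $V\in\partial_B\Phi^k(v)$.*

*Proof* Put $M_k=M+c_kI$. The points $v$ at which some block has singular $Z$ form the zero set of a polynomial, and this polynomial does not vanish on $\operatorname{int}\mathcal K$. By continuity we may assume that $v$ lies outside the zero set. Integrating Lemma 2.1(a) along the segment gives
$$\Phi^k(v)-\Phi^k(v')=-\bar V(v-v'),\qquad\bar V^T=(I-A)+M_k^T(I-B).$$
Here $A^TA+B^TB\preceq I$, because this condition is convex in $(A,B)$.

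Given $h$, let $a=(I-A)h$ and $a'=(I-B)h$. Then $\|a+a'\|\ge(2-\sqrt2)\|h\|$ and
$$2\langle a,a'\rangle=\|h-Ah-Bh\|^2+\|h\|^2-\|Ah\|^2-\|Bh\|^2\ge0.$$
Hence $c_k\|a'\|^2\le\langle a',\bar V^Th\rangle$, so $\|a'\|\le\|\bar V^Th\|/c_k$. Also $\|a\|\le\|\bar V^Th\|+\|M_k\|\|a'\|$. Adding these bounds yields $\|\bar V^Th\|\ge\kappa c_k\|h\|$. As $\bar V$ is square, the same bound holds for $\bar V$. It passes to Jacobians of $\Phi^k$ and to their limits. □

By Lemmas 2.1(b) and 3.1, every sequence that obeys (2.6) satisfies
$$\|x^{k+1}-P_k\|\le\kappa^{-1}c_k^2\min\{1,\Delta_k^2\},\qquad\rho_{k+1}\le3c_k\Delta_k.\tag{3.1}$$

**Assumption 3.1** The solution set $\bar X$ of (1.1) is nonempty, and $\operatorname{dist}(x,\bar X)\le C\|x-\Pi(x-F(x))\|$ whenever the last norm is small enough.

This is the error bound assumed in [19]. It holds for every solvable problem with polyhedral $\mathcal K$ [15].

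**Theorem 3.1** *If (1.1) is solvable, then Algorithm 2.1 is well defined and the following hold.*

(a) *We have $\rho_k\le Cc_k$, and every $v$ with $\|\Phi^k(v)\|\le c_k^3\rho_k^2/C$ passes the test (2.4).*

(b) *We have $N_k\le Cc_k^{-2}\ln(2+1/(c_k\rho_k))$ and $\mathcal N(\varepsilon)=O(\varepsilon^{-2}\ln(1/\varepsilon))$.*

(c) *Under Assumption 3.1, $\mathcal N(\varepsilon)\le\exp(C\sqrt{\ln(1/\varepsilon)})$ for small $\varepsilon$.*

*Proof* By Lemma 2.2, the gradient of $f=\frac12\|\Phi^k\|^2$ is Lipschitz, uniformly in $k$. By continuity it equals $V^T\Phi^k(v)$ for each $V\in\partial_B\Phi^k(v)$. Lemma 3.1 therefore gives
$$f(v^j+td)\le(1-2t+Ct^2c_k^{-2})f(v^j).$$
The accepted step length is thus at least $c_k^2/C$, and
$$\|\Phi^k(v^j)\|\le(1-c_k^2/C)^j\rho_k.\tag{3.2}$$
An infinite inner loop would converge to $P_k\ne x^k$ and so would pass (2.4). Hence the algorithm is well defined.

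(a) By (2.2) and (3.1), the sequences $x^k$ and $P_k$ are bounded and $\rho_k\le Cc_k$. By Lemma 3.1, the sets $\{v:\|\Phi^k(v)\|\le\rho_k\}$ are then uniformly bounded. Since $x\circ y=x\circ r+r\circ\hat y$, the left side of (2.4) is at most $C\|\Phi^k(v)\|^2$ on these sets. The denominator in (2.4) is bounded. Finally, $\|\Phi^k(v)\|\le\rho_k/2$ implies $\|v-x^k\|\ge\rho_k/C$, because $\Phi^k$ is Lipschitz. These facts prove (a).

(b) The bound on $N_k$ follows from (a) and (3.2). For $k<K$ we have $Cc_k\ge\rho_k>\varepsilon$. Summing a geometric series gives
$$\mathcal N(\varepsilon)\le Cc_{K-1}^{-2}\ln(1/\varepsilon),\tag{3.3}$$
and $c_{K-1}\ge\varepsilon/C$.

(c) By (2.2) and (3.1), $\Delta_k\le\operatorname{dist}(x^k,\bar X)+\kappa^{-1}c_k^2\Delta_k$. For large $k$, Assumption 3.1 and Lemma 2.1(c) give $\Delta_k\le C\rho_k$, so $\rho_{k+1}\le Cc_k\rho_k$. Therefore $\rho_k\le C^{k+1}\alpha^{k^2/2}$ and $K=O(\sqrt{\ln(1/\varepsilon)})$. Now apply (3.3). □

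## 4 The cost of turning a Jordan frame

Consider a pair $w=(x,y)$ in one block of dimension $l\ge3$. Denote the larger spectral value of $x-y$ by $\lambda$ and the smaller one by $-\mu$. Let $\omega$ be a unit vector with $\bar x-\bar y=\|\bar x-\bar y\|\,\omega$. It determines the Jordan frame $\frac12(1,\pm\omega)$ of $x-y$.

Let $E$ be the orthogonal projector that represents $\frac12(1,\omega)$, and let $E^\perp=I-E$. If $\lambda>0$, then
$$\hat X=\lambda E+\max\{-\mu,0\}E^\perp,\qquad\hat Y=\max\{\mu,0\}E^\perp.\tag{4.1}$$
Primes will refer to a second pair $w'$. We write $\phi_0$ for the first component of $\phi$.

**Lemma 4.1** *Let $\Lambda\ge12\rho>0$. Suppose that*
$$\|\phi(w)\|,\ \|\phi(w')\|\le\rho,\qquad\lambda,\lambda'\in[\Lambda,2\Lambda],\qquad\mu\ge12\rho.$$
*Then $\phi$ is analytic near $w$, the number*
$$D=\phi_0(w')-\phi_0(w)-\mathcal J\phi_0(w)(w'-w)$$
*is nonnegative, and*
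$$\|\omega'-\omega\|\le72\rho/\Lambda+15\sqrt{D/\Lambda}.\tag{4.2}$$

*Proof* Write $Y=\hat Y+R$ and $Z=\hat X+\hat Y+S$. By Lemma 2.1(c),
$$\|R\|+\|S\|\le(2+\sqrt2)\|r\|\le6\rho,$$
and the same holds at $w'$. In particular $Z=\lambda E+\mu E^\perp+S\succ O$, so $\phi$ is analytic near $w$.

Differentiate $Z^2=X^2+Y^2$, multiply by $Z^{-1}$ and take traces. This shows that the differential of $z_0$ at $w$ is $\operatorname{tr}(W_1\Delta X+W_2\Delta Y)$. By (2.1), it takes the value $z_0$ on $w$ and the value $\operatorname{tr}Z'W'W^T$ on $w'$. Since $WW^T=W'W'^T=I$, we obtain
$$D=\operatorname{tr}Z'-\operatorname{tr}Z'W'W^T=\tfrac12\,\big|Z'^{1/2}(W'-W)\big|^2\ge0.$$
Moreover, $\|E'Z'^{1/2}\|^2=\|E'Z'E'\|\le\lambda'+6\rho\le3\Lambda$. Hence
$$|E'Z'(W_2'-W_2)|\le\sqrt{6\Lambda D}.\tag{4.3}$$

We now bound the left side of (4.3) from below. The equation $ZW_2=Y$ gives
$$W_2=E^\perp(I+T/\mu)+ET/\lambda,\qquad T=R-SW_2,\qquad\|T\|\le6\rho.$$
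Also $|E'E^\perp|^2=\operatorname{tr}E'E^\perp=\|\omega'-\omega\|^2/8$. Since $\|T/\mu\|\le\frac12$, it follows that
$$|E'W_2|\ge\|\omega'-\omega\|/6-6\rho/\Lambda.$$
By (4.1) at $w'$,
$$E'Z'(W_2'-W_2)=E'Y'-E'Z'W_2=-\lambda'E'W_2+E'(R'-S'W_2).$$
The left side of (4.3) is therefore at least $\Lambda\|\omega'-\omega\|/6-12\rho$. This yields (4.2). □

**Theorem 4.1** *Let $G:\Re^n\to\Re^n$ be affine, and let $\Psi(v)$ have the blocks $\phi(v_i,G_i(v))$. Let $v^0,\dots,v^N$ satisfy $\|\Psi(v^j)\|\le\rho$, and let $V^j\in\partial_B\Psi(v^j)$. Fix a block $i$ with $n_i\ge3$, and let $\lambda^j,\mu^j,\omega^j$ belong to the pair $(v^j_i,G_i(v^j))$. Suppose that $\Lambda\ge12\rho>0$ and*
$$\lambda^j\in[\Lambda,2\Lambda]\quad(j\le N),\qquad\mu^j\ge12\rho\quad(j<N).$$
*Put $\theta=\|\omega^N-\omega^0\|$.*

(a) *If $0<\beta\le1$ and $\beta\|V^j(v^{j+1}-v^j)\|\le\|\Psi(v^j)\|-\|\Psi(v^{j+1})\|$ for all $j<N$, then*
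$$N\ge\frac{\beta\Lambda\theta^2}{2700\,\rho}.$$

(b) *If $\|V^j(v^{j+1}-v^j)\|\le2\rho$ for all $j<N$, then*
$$N\ge\frac{\theta}{51}\sqrt{\Lambda/\rho}.$$

*Proof* Apply Lemma 4.1 to consecutive pairs, and call the resulting numbers $D_j$. For $j<N$, the rows of $V^j$ in block $i$ form an ordinary Jacobian. As $G$ is affine, $D_j$ is the first entry in block $i$ of
$$\Psi(v^{j+1})-\Psi(v^j)-V^j(v^{j+1}-v^j).$$

In case (a), telescoping gives $\sum_jD_j\le2\rho+\rho/\beta\le3\rho/\beta$. By (4.2) and the Cauchy–Schwarz inequality,
$$\theta\le72N\rho/\Lambda+15\sqrt{3N\rho/(\beta\Lambda)}.$$
One of the two terms on the right is at least $\theta/2$. Since $\theta\le2$, either alternative gives the assertion.

In case (b), $D_j\le4\rho$. Then (4.2) and $\rho/\Lambda\le1/12$ give $\|\omega^{j+1}-\omega^j\|\le51\sqrt{\rho/\Lambda}$. □

By (2.5), the steps of Algorithm 2.1 satisfy the condition in (a). So does any other choice of step lengths that obeys (2.3). Note that the lower bound increases as the residual $\rho$ decreases, so an accurate warm start can be harmful.

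## 5 Problems with exponentially expensive subproblems

### 5.1 The problems

Let $q\ge1$, $m=2^{q+1}-1$ and $\mathcal K=(\mathcal K^3)^q$. Write the blocks of $x$ as
$$X_i=\begin{pmatrix}p_i&\xi_i\\ \xi_i&u_i\end{pmatrix}.$$
Put $g_0=0$ and $g_i=u_i-\xi_{i+1}$ for $1\le i\le q$, where $\xi_{q+1}=0$. Define
$$h(x)=\frac14\sum_{i=1}^q\big[(p_i-1)^2+g_i^2\big],\qquad F=\nabla h.\tag{5.1}$$
The block $F_i(x)$ is represented by
$$\begin{pmatrix}p_i-1&-g_{i-1}/2\\-g_{i-1}/2&g_i\end{pmatrix}.$$
For $q=1$ this is problem (1.2).

The SOCCP is equivalent to minimizing the convex quadratic $h$ over $\mathcal K$. Its only solution $x^*$ has $p_i=1$ and $\xi_i=u_i=0$. It is strictly feasible, as the point with $p_i=2$, $\xi_i=0$, $u_i=1$ shows. In this section, constants depend only on $q,\alpha,c_0$ and $\beta$.

**Lemma 5.1** *Let $x,y\in\mathcal K$ satisfy $\langle x,y\rangle=0$ and $\|y-F(x)\|\le\eta$, where $\|x-x^*\|$ and $\eta$ are small enough. Then there are numbers $\nu_i\ge0$ with*
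$$Y_i=\nu_i\begin{pmatrix}\xi_i^2/p_i^2&-\xi_i/p_i\\-\xi_i/p_i&1\end{pmatrix},\qquad\nu_i\,(u_i-\xi_i^2/p_i)=0.\tag{5.2}$$
*Moreover,*
$$\|x-x^*\|^m\le C\eta,\qquad C^{-1}|\xi_1|^{m-1}-C\eta\le\nu_1\le C(|\xi_1|^{m-1}+\eta).\tag{5.3}$$

*Proof* Equation (5.2) follows from $X_iY_i=O$ and $p_i>0$.

We have $u_q\le2\sqrt h$, $|\xi_i|\le\sqrt{2u_i}$ and $u_{i-1}\le|\xi_i|+2\sqrt h$. Backward induction gives $\|x-x^*\|^{m+1}\le Ch(x)$. Since $\langle y,x-x^*\rangle\le0$, we also have
$$2h(x)=\langle F(x),x-x^*\rangle\le\eta\|x-x^*\|.$$
This proves the first inequality in (5.3).

Comparing (5.2) with $F(x)$ gives $\nu_q=u_q+O(\eta)$ and, for $i<q$,
$$\nu_i=\frac{2\nu_{i+1}}{p_{i+1}}\,\xi_{i+1}+O(\eta),\qquad u_i=\Big(1+\frac{2\nu_{i+1}}{p_{i+1}}\Big)\xi_{i+1}+O(\eta).\tag{5.4}$$
All $\nu_i$ are small, so the factor in parentheses lies in $[1,2]$.

If some $\nu_i$ vanishes, then $\nu_1=O(\eta)$ by (5.4). Otherwise $u_i=\xi_i^2/p_i$ for all $i$, and forward induction bounds $u_i$ and $|\xi_{i+1}|$ by $C(|\xi_1|^{2^i}+\eta)$. Backward induction then gives $\nu_i\le C(|\xi_1|^{2^{q+1}-2^i}+\eta)$. This proves the upper bound on $\nu_1$.

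For the lower bound we may assume that $\eta$ is at most a small constant times $|\xi_1|^{m-1}$, since otherwise the bound is trivial for large $C$. From $u_i\ge\xi_i^2/p_i$ and (5.4), forward induction shows that $u_i$ (for $i\le q$) and $\xi_{i+1}$ (for $i<q$) are at least $|\xi_1|^{2^i}/C$. Backward induction gives $\nu_i\ge|\xi_1|^{2^{q+1}-2^i}/C$. In each step the term $O(\eta)$ is absorbed, because every exponent involved is at most $m-1$. □

### 5.2 Lower bounds

Put $s_k=c_k^{1/(m-1)}$ and $r_k=\|x^k-x^*\|$, and let $\xi^k$ be the coordinate $\xi_1$ of $x^k$. We consider starting points in
$$\Omega=\{x:\ \|x-x^*\|<\delta,\ |\xi_1|>C_1\|x-x^*\|^2\}.$$
This set is open and has Lebesgue density one at $x^*$.

**Lemma 5.2** *There are $\delta,C_1,\gamma>0$ with the following property. If $x^0\in\Omega$ and (2.6) holds in each iteration, then $\rho_k$ never vanishes, and for all large $k$*
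$$r_k\asymp s_k,\qquad\rho_k\asymp s_k^m,\qquad|\xi^k|\ge2\gamma s_k,\qquad|\xi^{k+1}-\xi^k|\ge\gamma s_k.$$

*Proof* Let $e_k=\|x^{k+1}-P_k\|$. By Lemma 3.1 and (2.6), $e_k\le\rho_k/(\kappa c_k)\le Cr_k/c_k$. By (2.2), $\Delta_k\le r_k+e_k$, so $c_k\Delta_k\le Cr_k$. Then (3.1) gives $e_k\le Cr_k^2$. For small $r_k$ it follows that $\Delta_k\le2r_k$, and a second use of (3.1) gives
$$e_k\le Cc_k^2r_k^2.$$
Hence $r_{k+1}\le r_k(1+Cc_k^2r_k)$. For small $\delta$ this implies $r_k\le2r_0$ for all $k$.

Apply Lemma 5.1 to $(P_k,F^k(P_k))$ with $\eta=c_kr_k$. It gives $r_{k+1}\le C(c_kr_k)^{1/m}$, that is,
$$r_{k+1}/s_{k+1}\le C(r_k/s_k)^{1/m}.$$
Therefore $r_k\le Cs_k$ for all $k$.

Let $\tilde\xi,\tilde p,\tilde\nu$ be the values of $\xi_1,p_1,\nu_1$ for this pair. The off-diagonal entry of $F_1$ is zero, so (5.2) gives
$$\xi^k=\tilde\xi\Big(1+\frac{\tilde\nu}{c_k\tilde p}\Big).\tag{5.5}$$
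In particular $|\tilde\xi|\le|\xi^k|$. Put $\tau_k=|\xi^k|/s_k$, which is at most $C$. From (5.3), (5.5) and $e_k/s_{k+1}\le Cr_0^2$ we obtain
$$\tau_{k+1}\ge\frac{\alpha^{-1/(m-1)}\,\tau_k}{1+C(\tau_k^{m-1}+s_k)}-Cr_0^2.$$
The fraction is always at least $\tau_k/C$. Furthermore, there are constants $\bar\alpha>1$, $\bar\tau>0$ and $k_0$ such that it is at least $\min\{\bar\alpha\tau_k,\bar\tau\}$ for $k\ge k_0$.

Choose $C_2$ large and then $\delta$ small. For $k\ge k_0$, the inequality $\tau_k\ge C_2r_0^2$ then implies
$$\tau_{k+1}\ge\min\{\tfrac12(1+\bar\alpha)\tau_k,\ \tfrac12\bar\tau\}\ge C_2r_0^2.$$
If $C_1$ is large, then $\tau_k\ge C_2r_0^2$ holds for all $k\le k_0$. Thus $\xi^k$ never vanishes, and $\tau_k\ge\bar\tau/2$ for all large $k$.

As $e_k=o(s_k)$, we also have $|\tilde\xi|\ge s_k/C$ for large $k$. Then (5.3) gives $\tilde\nu\ge c_k/C$, and (5.5) gives $|\xi^k-\tilde\xi|\ge s_k/C$. This proves the assertions on $r_k$ and $\xi^k$. Finally,
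$$s_k^m/C\le\kappa c_k\|x^k-P_k\|\le\rho_k\le3c_{k-1}\Delta_{k-1}\le Cs_k^m.\qquad\square$$

**Theorem 5.1** *Let $q\ge1$, $\alpha,c_0\in(0,1)$ and $\beta\in(0,\frac12)$. Consider problem (5.1) with $x^0\in\Omega$.*

(a) *For all large $k$ and all small $\varepsilon$, Algorithm 2.1 satisfies*
$$N_k\ge C^{-1}\alpha^{-k(m-2)/(m-1)},\qquad\mathcal N(\varepsilon)\ge C^{-1}\varepsilon^{-1+2/m}.$$

(b) *Replace Step 2 by any rule that eventually passes (2.4) and whose steps satisfy*
$$\|\Phi^k(v^{j+1})\|\le\rho_k,\qquad\|\Phi^k(v^j)+V^j(v^{j+1}-v^j)\|\le\rho_k$$
*for some $V^j\in\partial_B\Phi^k(v^j)$. Then the bounds in (a) hold with both exponents halved.*

*Proof* In both cases (2.6) holds, so Lemma 5.2 applies. Fix a large $k$ and write $s=s_k$.

Let $\|\Phi^k(v)\|\le\rho_k$, and let $\xi$ be the coordinate $\xi_1$ of $v$. By Lemma 3.1, $\|v-x^*\|\le Cs$. By Lemma 2.1(c), the complementary pair $(\hat v,\hat y)$ associated with $(v,F^k(v))$ differs from it by $O(s^m)$. Since also $c_k\|v-x^k\|\le Cs^m$, we have
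$$\|\hat y-F(\hat v)\|\le Cs^m.\tag{5.6}$$

In the first block, $v_1-F_1^k(v)$ is represented by $\operatorname{diag}(1,0)+O(s)$, and its off-diagonal entry is $\xi+O(s^m)$. Hence $\lambda=1+O(s)$, and the second coordinate of $\omega$ is $2\xi+O(s^2)$. If $|\xi|\ge\gamma s$, then (4.1), (5.3) and (5.6) give
$$\mu\ge\nu_1\ge s^{m-1}/C\ge12\rho_k.$$

Let $N$ be the first index $j$ for which the coordinate $\xi_1$ of $v^j$ differs from $\xi^k$ by at least $\gamma s$. By Lemma 5.2, $N\le N_k$, and all earlier inner iterates have $|\xi|\ge\gamma s$. Theorem 4.1 therefore applies with $\Lambda=\frac23$, $\rho=\rho_k\le Cs^m$ and $\theta\ge\gamma s$. It gives $N_k\ge s^{2-m}/C$ in case (a) and $N_k\ge s^{1-m/2}/C$ in case (b). These are the asserted bounds on $N_k$.

Finally, $\rho_K\le\varepsilon$ implies $s_{K-1}^m\le C\varepsilon$, and $\mathcal N(\varepsilon)\ge N_{K-1}$. □

Part (b) covers monotone Levenberg–Marquardt and trust-region methods for $\|\Phi^k\|^2$. It also covers nonmonotone Newton line searches that stay below the initial residual.

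### 5.3 The exact order for one cone

For $q=1$ the bound in Theorem 5.1(a) is attained, and the line search is what causes the cost.

**Theorem 5.2** *Apply Algorithm 2.1 to problem (1.2) with $x^0\in\Omega$.*

(a) *For large $k$ and small $\varepsilon$, we have $N_k\asymp\alpha^{-k/2}$ and $\mathcal N(\varepsilon)\asymp\varepsilon^{-1/3}$.*

(b) *There is a constant $t_*\in(0,1]$ with the following property. For all large $k$, Newton's method for $\Phi^k$, started at $x^k$ and run with the fixed step length $t_*$, passes the test (2.4) within $Ck$ steps.*

*Proof* Here $m=3$. Fix a large $k$, write $s=s_k=\sqrt{c_k}$, and introduce coordinates $\chi$ by
$$p=1+s^3\chi_1,\qquad\xi=s\chi_2,\qquad u=s^2\chi_3.$$
Put $\sigma=\chi_3-\chi_2^2$, and let $\chi^0$ be the coordinates of $x^k$. By symmetry we may assume $\chi^0_2\ge2\gamma$.

Suppose that $\|\Phi^k(v)\|\le\rho_k$ and that $\chi_2$ is bounded below by a positive constant. By (5.6) and Lemma 5.1, the pair $(\hat v,\hat y)$ has $\nu_1\asymp s^2$. Then (5.2) gives $p=1+O(s^3)$ and $u=\xi^2+O(s^3)$, that is,
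$$\chi=O(1),\qquad\sigma=O(s).\tag{5.7}$$
In particular (5.7) holds at $\chi^0$.

*The scaled equation.* The matrix $Y$ representing $F^k(v)$ has the entries
$$Y_{11}=s^3\chi_1+O(s^5),\qquad Y_{12}=s^3(\chi_2-\chi_2^0),\qquad Y_{22}=s^2\chi_3+O(s^4).$$
Let $Q=X^2+Y^2$ and $\varrho=(\sigma^2+\chi_3^2)^{1/2}$. The determinant of $Q$ is the sum of the squared $2\times2$ minors of $[X\ Y]$. Hence $s^{-4}\det Q$ is a polynomial in $(s,\chi,\chi^0)$ and equals $\varrho^2+O(s^2)$. Moreover,
$$Q_{11}=p^2+\xi^2+O(s^6),\qquad Q_{12}=\xi(p+u)+O(s^5),\qquad Q_{22}=\xi^2+O(s^4).$$
We use the formula
$$Z=\frac{Q+\sqrt{\det Q}\,I}{(Q_{11}+Q_{22}+2\sqrt{\det Q})^{1/2}},$$
whose denominator is $p+s^2(\chi_2^2+\varrho)+O(s^4)$ where $\varrho>0$. It gives
$$Z_{11}=p+O(s^4),\qquad Z_{12}=\xi+s^3\chi_2(\sigma-\varrho)+O(s^4),\qquad Z_{22}=s^2(\chi_2^2+\varrho)+O(s^4).$$

Let $H_s(\chi)$ consist of the entries $(1,1)$, $(1,2)$ and $(2,2)$ of $Z-X-Y$, divided by $s^3$, $s^3$ and $s^2$, respectively. Where $\varrho>0$, the mapping $H_s$ extends analytically in $(s,\chi,\chi^0)$ to $s=0$, with
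$$H_0(\chi)=\big(-\chi_1,\ \ \chi_2^0-\chi_2-\chi_2(\varrho-\sigma),\ \ \varrho-\sigma-\chi_3\big).$$
The Newton directions of $\Phi^k$ and $H_s$ correspond under this change of coordinates.

*An invariant region.* At points with $\sigma=0$ and $\chi_2>0$,
$$H_0=(-\chi_1,\ \chi_2^0-\chi_2-\chi_2^3,\ 0).$$
In the variables $(\chi_1,\chi_2,\sigma)$, the Jacobian of $H_0$ at these points is triangular with diagonal $(-1,-1-3\chi_2^2,-1)$.

Let $\zeta>0$ solve $\zeta+\zeta^3=\chi_2^0$, so that $\zeta\asymp1$. Let $B$ be a constant exceeding $|\chi_1^0|$ and $3(\chi_2^0+1)$, and put
$$\mathcal B=\{\chi:\ |\chi_1|\le B,\ \ \zeta/2\le\chi_2\le B\}.$$
Suppose that $\chi\in\mathcal B$ and that $s+|\sigma|$ is small. By compactness, $H_s$ has bounded second derivatives in a ball of fixed radius about $\chi$. The Newton direction $d$ satisfies $\|d\|\le C\|H_s(\chi)\|$ and
$$\chi_1+d_1=O(s+|\sigma|),\qquad\chi_2+d_2=\frac{2\chi_2^3+\chi_2^0}{3\chi_2^2+1}+O(s+|\sigma|).$$
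The fraction is a Newton iterate for the convex increasing function $\chi_2^3+\chi_2-\chi_2^0$, so it is at least $\zeta$. It is also at most $\frac23\chi_2+\chi_2^0$. Therefore $\chi+td\in\mathcal B$ for all $t\in[0,1]$. When $t\|d\|$ is small, we also have
$$H_s(\chi+td)=(1-t)H_s(\chi)+O(t^2\|H_s(\chi)\|^2).\tag{5.8}$$

*Proof of (a).* By (5.7) and induction, all inner iterates lie in $\mathcal B$ and have $\sigma=O(s)$. Put $\bar\rho=s^{-3}\|\Phi^k(v^j)\|$. Then $\bar\rho\le C$ and $\|H_s\|\le C\bar\rho$ at $v^j$. By (5.8), a step of length $t\le\min\{1,s/\bar\rho\}$ changes $\bar\rho$ to at most
$$(1-t)\bar\rho+Ct^2\bar\rho^2/s.$$
Thus (2.3) holds for all $t\le\min\{1,s/(C\bar\rho)\}$. By (2.5), each step either lowers $\bar\rho$ by at least $s/C$ or multiplies it by at most $1-\beta$.

There are at most $C/s$ steps of the first kind. By Theorem 3.1(a), the test is passed once $\bar\rho\le s^9/C$, so there are at most $C\ln(1/s)$ steps of the second kind. Hence $N_k\le C/s_k$. Summing over $k<K$ and using $s_{K-1}^3\ge\varepsilon/C$ gives $\mathcal N(\varepsilon)\le C\varepsilon^{-1/3}$ for small $\varepsilon$. The lower bounds are those of Theorem 5.1(a).

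*Proof of (b).* Let $t=t_*$ be a small constant. While $|\sigma|$ stays small, the iterates remain in $\mathcal B$, and (5.8) shows that each step multiplies $\|H_s\|$ by at most $1-t/2$.

The third component of $H_s$ is $O(s)$ at $\chi^0$. By (5.8), each step multiplies it by $1-t$ and adds $O(t^2)$, so it remains $O(s+t)$. The third component of $H_0$ is the scalar FB function of $(\sigma,\chi_3)$, and $\min\{\sigma,\chi_3\}=\sigma$. By Lemma 2.1(c), its modulus is at least $|\sigma|/2$. Hence $|\sigma|\le C(s+t)$, which closes the induction for small $t$ and large $k$.

Since $\|\Phi^k\|\le C\|H_s\|$, Theorem 3.1(a) shows that the test is passed after $O(\ln(1/s))=O(k)$ steps. □

## 6 Conclusions

On every solvable monotone LCP, the algorithm of Wu and Chen reaches a residual $\varepsilon$ in $\varepsilon^{-o(1)}$ Newton steps. On second-order cones it can need at least of order $\varepsilon^{-\gamma}$ steps for any prescribed $\gamma<1$, even on a fixed, strictly feasible convex quadratic problem with a unique solution. The outer iterates still converge linearly, so the outer rate says little about the work done.

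The cause is that an accurately solved subproblem leaves a very small residual, while the next subproblem requires a Jordan frame to turn. Two questions remain open. We have proved a matching upper bound only for $q=1$, and we do not know whether any fixed problem has a cost exponent above $1$; the general upper bound on the exponent is $2$. Also, Theorem 5.2(b) shows that allowing the residual to rise removes the difficulty for (1.2), but it does not provide a globally convergent rule.
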